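# Exact cluster-size constrained partitioning of well-separated block models in linear time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of the Ising energy of a graph over partitions into two clusters of prescribed sizes. Avrachenkov and Mironov showed that greedy label swaps solve this task approximately on the mean-field Stochastic Block Model (SBM), in time $O(nd\omega)$, where $d$ is the average degree and $\omega\to\infty$. We give a different algorithm which, with high probability, finds an exact global minimum on the random SBM itself. We assume known parameters, a fixed ratio of block sizes, edge probabilities of the same order, and a common expected degree $d=o(n)$ above a large constant. If the inner edge probabilities exceed the outer one by a fixed factor, the running time is $O(nd)$, in expectation on an event of probability $1-o(1)$. More generally, the algorithm is exact whenever a Chernoff exponent of the model is at least $(1/2+\gamma)\ln d$ for a fixed $\gamma>0$, at the cost of at most a factor $\ln n$ in time. The output gives almost exact recovery when $d\to\infty$, however slowly.**

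## I. Introduction

Splitting a network into weakly connected groups is a basic task in data analysis and resource allocation, and the Stochastic Block Model (SBM) is its usual benchmark (see the survey [2]). Several families of methods have been analysed on this model. Spectral methods go back to [3], and a refined power iteration reaches the exact recovery threshold in time $O(n\ln^2 n/\ln\ln n)$ at logarithmic degree [4]. Combinatorial methods recover the blocks in linear time once the signal is large enough [5, 6]. Local search has been analysed on fairly dense graphs [7, 8], and on sparse graphs when some labels are revealed [9].

We consider the problem with prescribed cluster sizes $n_1\le n_2$, where $n=n_1+n_2$. For a graph $G=(V,E)$, let $\mathbf\Sigma\subset\{-1,1\}^V$ consist of the configurations with $n_1$ black nodes (label $1$) and $n_2$ white nodes (label $-1$). The task is to minimize over $\mathbf\Sigma$ the energy

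$$\varepsilon(\sigma)=-\sum_{\{u,v\}\in E}\sigma(u)\sigma(v).\tag{1}$$

For $n_1=n_2$ this is the minimum bisection problem, which is NP-hard [10].

Avrachenkov and Mironov [1] analysed greedy swaps on the mean-field SBM, in which every edge is replaced by its probability. For equal blocks they proved that $O(n/\delta)$ expected steps give relative error $\delta$, and that $O(n^2)$ steps give the minimum. For unequal blocks their algorithm may end in a wrong local minimum. They left the random SBM open.

On the random graph, minimizing (1) and recovering the blocks are different tasks. Below the exact recovery threshold [11, 12] the planted bisection is no longer the unique minimizer, so recovery algorithms do not solve (1). The strongest result we know in this range is due to Coja-Oghlan [13]. For equal blocks with edge probabilities $a/n$ and $b/n$, he finds and certifies a minimum bisection in polynomial time if $a-b\ge c_0\sqrt{a\ln a}$, where $c_0$ is a sufficiently large constant. The value of the minimum is determined in [14] under a condition of the same form.

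Our main result (Propositions IV.8 and IV.9) holds for known parameters, edge probabilities of the same order, and a common expected degree $d$ with $d_0\le d=o(n)$. In this setting:

- A global minimum of (1) is found with high probability in time $O(nd)$ whenever the inner edge probabilities exceed the outer one by a fixed factor. Compared with [1], the graph is random, the minimum is exact, and the factor $\omega$ disappears.
- Any fixed ratio $n_2/n_1$ is allowed.
- At the cost of at most a factor $\ln n$ in time, the separation may be much smaller. For equal blocks, every $c_0>2$ is enough in the condition of [13].

The time bounds hold in expectation on an event of probability $1-o(1)$. Our algorithm differs from that of [1], and unlike [13] it gives no certificate.

The plan of fixing a core and searching the remaining small components is due to Alon and Kahale [15] and is used in [13]. Near our threshold a node may have many neighbours outside the core, so the core alone does not suffice. We guess the Lagrange multiplier of the size constraint and propagate forced labels, in the manner of the Warning Propagation of [14]. The main new step, Proposition IV.6, shows that only small components survive this propagation. It gains a factor $d^{-1/2}$ per node because the field of a surviving node must lie in a narrow window.

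## II. SBM and local fields

The SBM graph has blocks $V_1,V_2$ of sizes $n_1$ and $n_2=\alpha n_1$, with $\alpha\ge1$ fixed. Edges appear independently, with probability $p_i$ inside $V_i$ and $q$ between the blocks. The planted configuration $\sigma^*$ is black on $V_1$ and white on $V_2$. As in [1], the expected degrees are equal:

$$d=n_1p_1+n_2q=n_1q+n_2p_2 .$$

Put $\theta=1-nq/d$, $\kappa=\theta^2d$ and $\beta=\sqrt\alpha/(1+\alpha)$. Then

$$p_1=(1+\alpha\theta)\frac dn,\qquad p_2=\Big(1+\frac\theta\alpha\Big)\frac dn,\qquad q=(1-\theta)\frac dn,$$

and the condition $p_1+p_2>2q$ of [1] means $\theta>0$. Let $f$ equal $\sqrt\alpha$ on $V_1$ and $-1/\sqrt\alpha$ on $V_2$. Off the diagonal, the mean of the adjacency matrix $A$ is

$$\bar A=\frac dn\big(\mathbf 1\mathbf 1^T+\theta ff^T\big).$$

A *partial labeling* is a vector $\tau\in\{-1,0,1\}^V$, where $0$ means unlabeled. The *field* at $v$ is $h_v(\tau)=\sum_{w\sim v}\tau(w)$. For $v\in V_i$, the Poisson approximation to the log-moment generating function of $h_v(\sigma^*)$ is

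$$\psi_1(t)=n_1p_1(e^t-1)+n_2q(e^{-t}-1),\qquad \psi_2(t)=n_1q(e^t-1)+n_2p_2(e^{-t}-1).$$

The means $\mu_i=\psi_i'(0)$ satisfy $\mu_1-\mu_2=2\theta d$. Let $R_i(x)=\sup_t\,(tx-\psi_i(t))$, and define $\mu_0\in(\mu_2,\mu_1)$ and the exponent $J$ by

$$J=R_1(\mu_0)=R_2(\mu_0).$$

For $\alpha=1$, $p_1=a/n$ and $q=b/n$, we get $\mu_0=0$ and $J=(\sqrt a-\sqrt b)^2/2$.

We fix $\theta_0,\gamma\in(0,1)$ and assume throughout that

$$0<\theta\le\theta_0,\qquad d_0\le d=o(n),\qquad J\ge\Big(\frac12+\gamma\Big)\ln d.\tag{2}$$

The positive constants $c,C$ depend only on $\alpha,\theta_0$ and may change from line to line. We choose $\eta>0$ small in terms of $\alpha,\theta_0,\gamma$, and then choose $d_0$ large. Constants in running times may depend on all of these. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$.

We have $\psi_i''\ge cd$ everywhere, and $\psi_i''\le Cd$ for $|t|\le C$. Hence $|R_i'(x)|\asymp|x-\mu_i|/d$ on $[\mu_2,\mu_1]$, and

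$$\mu_1-\mu_0\asymp\mu_0-\mu_2\asymp\theta d,\qquad J\asymp\kappa.\tag{3}$$

In particular, a large $d_0$ makes $\kappa$ as large as we need.

We shall use the following known facts.

- For $\alpha=1$ and logarithmic degree, the threshold for exact recovery is $J\sim\ln n$ [11, 12].
- Let a graph on $N\to\infty$ nodes have independent edges with probabilities at most $d'/N$, where $d'\ge1$. Fix $K\ge2$ and delete all edges at nodes of degree above $Kd'$. W.h.p. the resulting adjacency matrix is within $O_K(\sqrt{d'})$ of the original mean in operator norm [16, Theorem 2.1 and Remark 2.2].
- A sum of independent variables, each with values in $\{0,1\}$ or $\{0,-1\}$, takes any given value with probability $O(S^{-1/2})$, where $S$ is its variance. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-S(1-\cos t)}$.
- If $k$ of the numbers $x_i$ have modulus at least $x>0$, then $\mathrm P(|\sum\pm x_i|<x)=O(k^{-1/2})$ for independent uniform signs [17].

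## III. Description of the algorithms

The graph is given by adjacency lists, and arithmetic operations have unit cost. Let $G'$, with adjacency matrix $A'$, be obtained by deleting all edges at nodes of degree above $C_0d$, for a large $C_0=C_0(\alpha,\theta_0)$. Put $\operatorname{sgn}0=1$ and

$$B=\eta\theta d,\qquad g=\eta B.$$

Algorithm 1 only supplies a starting point. It runs a power iteration on pairs of nodes, which cancels the constant part of $\bar A$; pairs are also used in [5]. On very sparse graphs it evaluates the iterates on growing samples by meeting in the middle, an idea related to the sphere comparison of [18]. The constants $C_1,C_2$ are large, and $C_1$ depends on $\eta$.

> **Algorithm 1** (initial configuration)
>
> 1. Set $m=\lceil C_1n/\kappa\rceil$. If $C_2d\le\kappa^2\le\ln n$ (*multilevel case*), set $N=\lfloor n/2\rfloor$. Otherwise (*plain case*), set $N=m$.
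> 2. Draw $N$ disjoint pairs $(u_i,v_i)$ uniformly, and let $\Pi$ have columns $e_{u_i}-e_{v_i}$. In the subgraph induced by the paired nodes, delete all edges at nodes of degree above $4Np_1$. With $A''$ the resulting adjacency matrix, set $M=\Pi^TA''\Pi$ and $\Gamma=\lceil8Np_1\rceil$.
> 3. In the plain case, set $y=\operatorname{sgn}(M^{\lceil3\ln n\rceil}y_0)$, where $y_0$ consists of random signs.
> 4. In the multilevel case, set $m_j=\lceil m/(2\Gamma)^{j-1}\rceil$, and let $L$ be the largest $j$ with $m/(2\Gamma)^{j-1}\ge\ln n$. Let $y$ have random signs on $m_L$ random coordinates and zeros elsewhere. For $j=L-1,\dots,1$, replace $y$ by $\operatorname{sgn}(M^{2j+1}y)$ on a fresh random set of $m_j$ coordinates, with zeros elsewhere.
> 5. Take $\pm\operatorname{sgn}(A'\Pi y)$, with the sign that makes black a minority. Recolour surplus nodes to obtain an element of $\mathbf\Sigma$, and return it.

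The main algorithm works with partial labelings. The *margin* of a label $s=\pm1$ at $v$, for a threshold $\mu$, is

$$F_v^\mu(\tau,s)=2\,|\{w\sim v:\tau(w)=s\}|-\deg v-s\mu .$$

This is the least value of $s(h_v-\mu)$ over all ways to label the unlabeled nodes. It cannot decrease when $\tau$ is extended, and the two margins at a node have a nonpositive sum.

For a configuration $\sigma$, we obtain $\operatorname{core}(\sigma)$ by repeatedly erasing a label whose margin at $\mu_0$ is below $2B$. By monotonicity, the result is the largest restriction of $\sigma$ in which every label has margin at least $2B$ at $\mu_0$.

An integer $\mu$ is *admissible* if $|\mu-\mu_0|\le B$. At an admissible $\mu$, all labels of a core have margin at least $B$. We call $\tau$ *$\mu$-closed* if

$$F_v^\mu(\tau,s)\ge2\ \Longrightarrow\ \tau(v)=s\qquad\text{for all }v,s.$$

From a core $\tau$ we obtain $\operatorname{cl}_\mu(\tau)$ by repeatedly giving an unlabeled node a label of margin at least $2$. Every label in the result has margin at least $2$, so the result is $\mu$-closed. By induction on the steps, every $\mu$-closed extension of $\tau$ extends $\operatorname{cl}_\mu(\tau)$.

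> **Algorithm 2** (exact minimization)
>
> 1. Let $\hat\sigma$ be the output of Algorithm 1.
> 2. While some black $u$ and white $v$ have $h_v(\hat\sigma)-h_u(\hat\sigma)>2g$ in $G'$, swap their labels.
> 3. Compute $\operatorname{core}(\hat\sigma)$ in $G$.
> 4. For each admissible $\mu$:
>    - compute $\hat\tau_\mu=\operatorname{cl}_\mu(\operatorname{core}(\hat\sigma))$;
>    - for each connected component $K$ of unlabeled nodes and each $0\le i\le|K|$, find by exhaustive search the least energy $c_K(i)$ of the edges meeting $K$ when $K$ has $i$ black nodes;
>    - combine these tables into a best extension of $\hat\tau_\mu$ in $\mathbf\Sigma$, if there is one.
> 5. Return the extension of least energy.

Step 2 is the swap rule of [1], restricted to swaps of large gain.

## IV. Running time for SBM

We shall use the quantities

$$\delta=\eta^2\theta,\qquad z=ne^{-J+\eta^{3/2}\kappa},\qquad z'=ne^{-J+\eta^{1/2}\kappa}.$$

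By (2), (3) and the choice of constants, $\delta\ge d^{-1/2}$, $g\ge\sqrt d$ and $z'\le nd^{-1/2-\gamma/2}$. Also $z'\le ne^{-c\kappa}$. Therefore

$$26z\le26z'\le\min(\delta n,\,n/\kappa).\tag{4}$$

Let $W(x)=\{v:\sigma^*(v)(h_v(\sigma^*)-\mu_0)\le x\}$ be the set of nodes with planted margin at most $x$. We begin with the field of a single node.

**Proposition IV.1.** *Let $\tau$ be a fixed partial labeling that differs from $\sigma^*$ on at most $\delta n$ nodes. For large $n$, every node $v$ and every integer $x$,*

$$\mathrm P(h_v(\tau)=x)\le Cd^{-1/2}\exp\big(-J+C\theta|x-\mu_0|+C\eta^2\kappa\big).\tag{5}$$

*Moreover, $\mathrm P(v\in W(x))\le2e^{-J+C\theta x}$ for real $x\ge0$, and $\mathrm P(v\in W(B/2))\ge e^{-J+c\eta\kappa}$.*

*Proof.* Let $v\in V_i$, $h=h_v(\tau)$ and $t=R_i'(\mu_0)$, so that $|t|\le C\theta$. If $\tau$ differs from $\sigma^*$ on $k$ nodes, then $1+u\le e^u$ gives

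$$\ln\mathrm Ee^{th}\le\psi_i(t)+C\theta(k+1)d/n.$$

Write $\mathrm P(h=x)=e^{-tx}\,\mathrm Ee^{th}\,\mathrm P_t(h=x)$, where $\mathrm P_t$ is the exponentially tilted law. Under $\mathrm P_t$ the edges are still independent and $h$ has variance at least $cd$. Hence $\mathrm P_t(h=x)\le Cd^{-1/2}$. Since $t\mu_0-\psi_i(t)=J$ and $\theta d\delta=\eta^2\kappa$, we get (5). Chernoff's bound with the same $t$ and $k=0$ gives the second claim.

For the last claim take $\tau=\sigma^*$, $x=\mu_0+\sigma^*(v)B/4$ and $t=R_i'(x)$. By (3), $R_i(x)\le J-c\eta\kappa$. Since $p_1=o(1)$, we have $\ln\mathrm Ee^{th}=\psi_i(t)+o(\kappa)$. Under $\mathrm P_t$ the field has mean $x+o(\theta d)$ and variance at most $Cd$. As $g^2/d=\eta^4\kappa$ is large, $\mathrm P_t(|h-x|\le g)\ge1/2$. Undoing the tilt,

$$\mathrm P(v\in W(B/2))\ge\tfrac12\exp\big(-R_i(x)-C\theta g-o(\kappa)\big)\ge e^{-J+c\eta\kappa}.\qquad\square$$

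Next we collect the properties of a typical graph.

**Proposition IV.2.** *The following event $\mathcal E$ holds w.h.p.:*

1) *$|E|\le nd$, $\|A'-\bar A\|\le C\sqrt d$, and $G'$ misses at most $z$ edges of $G$;*
2) *$|W(2g)|\le z$ and $|W(4B)|\le z'$;*
3) *if $z\ge1$, then $|W(B/2)\cap V_i|>17z$ for $i=1,2$;*
4) *every nonempty set $X$ with $|X|\le\delta n$ spans fewer than $B|X|/5$ edges.*

*Proof.* The first two bounds in 1) follow from Chebyshev's inequality and [16]. Since $J\le Cd$, Chernoff's bound shows that for large $C_0$ the expected number of deleted edges is at most $ne^{-J}$. With Proposition IV.1, this number and the two counts in 2) have means at most $2e^{-\eta^{3/2}\kappa/2}$ times the stated bounds.

By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded. In the first case $\kappa\to\infty$, and Markov's inequality applies. In the second case the stated bounds are of order $n$, and changing one edge changes each count by $O(1)$. The Efron–Stein inequality gives variance $O(n)$, and Chebyshev's inequality applies.

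In 3), the count has mean at least $n_1e^{-J+c\eta\kappa}$. This exceeds $40z$, and when $z\ge1$ it tends to infinity in both cases. For distinct $u,v\in V_i$, the events $u\in W(B/2)$ and $v\in W(B/2)$ share only the edge $uv$ and are decreasing in it. If $\rho$ is their common probability, their covariance is therefore at most $p_i\rho^2/(1-p_i)=o(\rho^2)$. Chebyshev's inequality proves 3).

For 4), let $k\le\delta n$ and $x=k/(\delta n)$. A given $k$-set spans at least $Bk/5$ edges with probability at most $(Ckd/(nB))^{Bk/5}=(C\eta x)^{Bk/5}$. There are at most $(e/(\delta x))^k$ such sets. Since $B\ge\sqrt d\ge1/\delta$, the product is at most $(x/2)^k$. The sum over $k$ is $O(1/(\delta n))=o(1)$. □

When $\alpha=1$, both the energy and steps 2–5 of Algorithm 2 are symmetric under exchanging the colours. In that case we tacitly replace a configuration by its negative whenever this brings it closer to $\sigma^*$.

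**Proposition IV.3.** *W.h.p. the output of Algorithm 1 differs from $\sigma^*$ on at most $\eta^6n$ nodes. On $\mathcal E$ its running time is $O(nd(1+\kappa^{-2}\ln n))$, and it is $O(nd)$ if $\kappa^2\ge C_2d$.*

*Proof.* Note that $m\to\infty$. W.h.p. the vector $\bar f=\Pi^Tf$ has $(2\beta^2+o(1))N$ nonzero entries, each equal to $\pm1/\beta$. Since $\Pi^T\mathbf1=0$, [16] gives

$$\big\|M-(\theta d/n)\bar f\bar f^T\big\|\le C\sqrt{dN/n}.$$

By Weyl's inequality, the squared top eigenvalue of $M$ exceeds every other squared eigenvalue by a factor at least $\Lambda=c\kappa N/n\ge cC_1$. By the Davis–Kahan theorem, a top unit eigenvector $\phi$ is within $\beta/8$ of $\hat f=\bar f/\|\bar f\|$. Hence $\|\phi\|_1\ge\beta\sqrt N$.

Suppose that a vector $y$ satisfies

$$\Lambda^{-\ell}\,\|y\|^2/\langle y,\phi\rangle^2\le\beta^2/64.\tag{6}$$

Then a nonzero multiple of $M^\ell y$ equals $\phi+r$ with $\|r\|\le\beta/8$. For $x=\operatorname{sgn}(M^\ell y)$ we get

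$$|\langle x,\phi\rangle|\ge\|\phi\|_1-2\|r\|_1\ge\tfrac34\beta\sqrt N,\qquad|\langle x,\hat f\rangle|\ge\tfrac58\beta\sqrt N.$$

Let $y'$ be the restriction of $x$ to a random $k$-set. Its inner product with a unit vector has variance at most $k/N$. So, except with probability $O(1/k)$,

$$\min\big(|\langle y',\phi\rangle|,|\langle y',\hat f\rangle|\big)\ge\beta k/(2\sqrt N).\tag{7}$$

By Cauchy–Schwarz, at least $\beta^2N/4$ entries of $\phi$ have modulus at least $\beta/(2\sqrt N)$. By [17], the random initial vector thus has inner product with $\phi$ of modulus at least $\beta/(2\sqrt N)$ w.h.p. In the plain case, the left side of (6) is then $O(n^{-3}N^2)=o(1)$.

In the multilevel case, $\Gamma=O(\ln n)$, $m_L=O(\ln^2n)$ and $L=\Omega(\ln n/\ln\ln n)$, so $m_L^2\le2^{L-1}$. Thus the input to round $j$ satisfies

$$\|y\|^2/\langle y,\phi\rangle^2\le2^{j+2}N/(\beta^2m_{j+1}),$$

by the initial bound for $j=L-1$ and by (7) afterwards. For large $C_2$ we have $\Lambda^2\ge4\Gamma$, whence $\Lambda^{2j+1}m_{j+1}\ge2^j\Lambda m\ge2^jcC_1N$. For large $C_1$ this gives (6), and the induction continues. The total failure probability in (7) is $O(\sum_j1/m_j)=o(1)$.

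In both cases the final $y$ satisfies $|\langle\Pi y,f\rangle|\ge\beta m/2$ and $\|\Pi y\|^2=2m$. Therefore

$$A'\Pi y=(\theta d/n)\langle\Pi y,f\rangle f+r,\qquad\|r\|^2\le Cdm.$$

Up to a global sign, at most $Cdm/(\theta dm/n)^2\le Cn/C_1$ signs are wrong. For $\alpha>1$ the minority rule selects the right global sign. Recolouring at most doubles the error, so a large $C_1$ gives the stated accuracy.

Building $M$ and performing step 5 cost $O(nd)$. Each row of $M$ has at most $\Gamma$ nonzero entries. The plain iteration thus costs $O(m\Gamma\ln n)=O(nd\kappa^{-2}\ln n)$. In the multilevel case we use

$$(M^{2j+1}y)_i=\langle M^je_i,M^{j+1}y\rangle$$

and compute the second vector only once. Round $j$ then costs $O(m_j\Gamma^j+m_{j+1}\Gamma^{j+1})=O(2^{-j}m\Gamma)$, and the sum is $O(nd)$. □

We now show that the swaps end very close to $\sigma^*$, and that all global minima are just as close. From here on $\hat\sigma$ denotes the configuration after step 2.

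**Proposition IV.4.** *Suppose that $\mathcal E$ holds and Algorithm 1 makes at most $\eta^6n$ errors. Then step 2 of Algorithm 2 takes time $O(nd)$. Both $\hat\sigma$ and every global minimum differ from $\sigma^*$ on at most $12z$ nodes. Every global minimum is $\mu$-closed for some admissible $\mu$.*

*Proof.* For $\sigma\in\mathbf\Sigma$, let $D$ be the set where $\sigma\ne\sigma^*$, and put $r=1-|D|/(2\beta^2n)\in[-1/\alpha,1]$. Then $\langle f,\sigma\rangle=2\beta nr$. By property 1), in both $G$ and $G'$,

$$\big|\varepsilon(\sigma)-\varepsilon_0+2\beta^2\theta dn\,r^2\big|\le Cn\sqrt d,\tag{8}$$

where $\varepsilon_0$ does not depend on $\sigma$.

Swapping a black $u$ with a white $v$ changes the energy by $2(h_u-h_v+2A_{uv})$, and likewise in $G'$. So every swap in step 2 gains at least $g$, and by (8) there are $O(n)$ swaps. We keep the nodes in buckets by colour and field, as in [19]. Degrees in $G'$ are $O(d)$, so finding and performing a swap costs $O(d)$.

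Let $\sigma$ be $\hat\sigma$ or a global minimum. Comparing it through (8) with the starting configuration or with $\sigma^*$ gives $r^2\ge1-C\eta^6-C\kappa^{-1/2}$. Hence $|D|\le\eta^5n$.

The vector $x=\sigma-\sigma^*$ is orthogonal to $\mathbf1$, and therefore

$$\|A'x\|^2\le C\big(d+\theta^2d^2|D|/n\big)|D|.$$

It follows that $Q=\{v:|(A'x)_v|>g\}$ has size at most $C(\eta^{-4}\kappa^{-1}+\eta)|D|\le|D|/4$. Let $Z$ be the set of endpoints of deleted edges. Outside $Q\cup Z$ the fields in $G$ and $G'$ coincide, and $|h_v(\sigma)-h_v(\sigma^*)|\le g$.

Suppose that $v\in D\cap V_1$ and $u\in D\cap V_2$ both lie outside $Q\cup Z\cup W(2g)$. Then $v$ is white, $u$ is black, and $h_v(\sigma)-h_u(\sigma)>2g$. This is impossible both for $\hat\sigma$ and for a global minimum. So one of the sets $D\cap V_i$ lies in $Q\cup Z\cup W(2g)$. By the size constraint each of them has $|D|/2$ nodes, and thus

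$$|D|\le4\,|Z\cup W(2g)|\le12z.$$

Now let $\sigma$ be a global minimum. If $z<1$, then $Z$, $W(2g)$ and $D$ are empty, and $\sigma=\sigma^*$ is $\lfloor\mu_0\rfloor$-closed.

If $z\ge1$, let $\mu-1$ be the least field of a black node. No swap lowers the energy, so all white nodes have field at most $\mu+1$. Thus $\sigma$ is $\mu$-closed. Since $|D\cup Q\cup Z|\le17z$, property 3) gives a black node with field at most $\mu_0+B/2+g$ and a white node with field at least $\mu_0-B/2-g$. Hence $|\mu-\mu_0|\le B/2+g+1\le B$. □

The next statement shows that the fixed labels are safe. It also compares them with $\tau^*_\mu=\operatorname{cl}_\mu(\operatorname{core}(\sigma^*))$, which does not depend on the run of the algorithm.

**Proposition IV.5.** *On $\mathcal E$, $\operatorname{core}(\sigma^*)$ has at most $26z'$ unlabeled nodes. Under the conditions of Proposition IV.4, so does $\operatorname{core}(\hat\sigma)$, and for every admissible $\mu$:*

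1) *every $\mu$-closed global minimum extends $\hat\tau_\mu$;*
2) *$\hat\tau_\mu$ extends $\tau_\mu^*$.*

*Proof.* Let $D$ be the set where $\hat\sigma\ne\sigma^*$; for the first claim take $D=\emptyset$. Start from $X_0=W(4B)\cup D$, which has at most $13z'$ nodes. Repeatedly add a node with at least $B$ neighbours in the current set. If $X_0\ne\emptyset$ and $|X_0|$ nodes were added, we would have a set of size $2|X_0|\le\delta n$ spanning at least $B|X_0|$ edges. This contradicts property 4). So the process stops at a set $X$ with $|X|\le26z'$.

In the restriction of $\sigma^*$ to $V\setminus X$, every label has margin at least $4B-2B$ at $\mu_0$. Both cores therefore extend this restriction.

Now let $\tau$ be a core and let $\tau'$ be $\mu$-closed. Suppose that

$$Y=\{v:\tau(v)\ne0,\ \tau'(v)\ne\tau(v)\}$$

has at most $\delta n$ nodes. Writing $\deg_Yv$ for the number of neighbours of $v$ in $Y$, every $v\in Y$ satisfies

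$$1\ge F_v^\mu(\tau',\tau(v))\ge B-2\deg_Yv.$$

So $Y$ spans at least $(B-1)|Y|/4$ edges, and property 4) forces $Y=\emptyset$. Thus $\tau'$ extends $\tau$, and hence $\operatorname{cl}_\mu(\tau)$.

For 1), apply this to $\operatorname{core}(\hat\sigma)$ and the global minimum, where $|Y|\le24z$. For 2), apply it to $\operatorname{core}(\sigma^*)$ and $\hat\tau_\mu$, where $Y\subseteq X$. □

We come to the central estimate. Its proof shows where the constant $1/2$ in (2) arises.

**Proposition IV.6.** *Let $\mu$ be admissible, and let $N_k$ be the number of $k$-node components in the subgraph induced by the unlabeled nodes of $\tau^*_\mu$. Then for all $k\ge1$,*

$$\mathrm E[N_k\mathbf 1_{\mathcal E}]\le\frac nd\,d^{-\gamma k/2}.$$

*Proof.* By Proposition IV.5 and (4), we may assume $k\le\delta n$. Fix a $k$-set $K$. Compute $\operatorname{cl}_\mu(\operatorname{core}(\sigma^*))$ in the graph $G-K$, with the same $\mu_0,\mu,B$, and extend it by zero on $K$. The result $\tau^K$ depends only on $G-K$.

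Suppose that $\mathcal E$ holds and $K$ is an unlabeled component of $\tau^*_\mu$. Deleting unlabeled nodes does not decrease any margin. So the core in $G-K$ extends the core in $G$, and $\tau^K$ differs from $\sigma^*$ on at most $\delta n$ nodes. Since $\tau^K$ is $\mu$-closed in $G-K$, induction on the steps that build $\tau_\mu^*$ shows that $\tau^K$ extends $\tau^*_\mu$.

All outside neighbours of $K$ are labeled by $\tau^*_\mu$. Hence $h_v(\tau^K)=h_v(\tau_\mu^*)$ for $v\in K$. Both margins at such a node are at most $1$, which means

$$|h_v(\tau^K)-\mu|\le\deg_Kv+1\qquad\text{for all }v\in K.\tag{9}$$

To bound the probability of (9), condition only on $G-K$ and $G[K]$, and suppose that $\tau^K$ differs from $\sigma^*$ on at most $\delta n$ nodes. The fields in (9) depend on disjoint sets of unexposed edges. They are therefore independent, and each obeys (5).

For any $\lambda\in(0,1]$, the window in (9) contains $2\deg_Kv+3\le(3/\lambda)e^{\lambda\deg_Kv}$ integers. Each is within $B+\deg_Kv+1$ of $\mu_0$, and $\theta B=\eta\kappa$. If $e(K)$ is the number of edges inside $K$, the conditional probability of (9) is thus at most

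$$(\rho/\lambda)^k\,e^{t\,e(K)},\qquad\text{where }\rho=Cd^{-1/2}e^{-J+C\eta\kappa},\quad t=2\lambda+C\theta.$$

It remains to average over $G[K]$ and sum over $K$. Put $y=kd/n$.

If $y\ge1$, take $\lambda=1/y$. Since $\theta y\le\eta^2\kappa$,

$$\mathrm Ee^{t\,e(K)}\le e^{Ctyk}\le e^{Ck(1+\eta^2\kappa)}.$$

There are at most $(ed/y)^k$ sets $K$, so the sum is at most $(Cd\rho\,e^{C\eta^2\kappa})^k$.

If $y<1$, take $\lambda=1$ and use that $G[K]$ contains a spanning tree. By Cayley's formula the sum is at most

$$\binom nk k^{k-2}(p_1e^t)^{k-1}e^{Ck}\rho^k\le\frac nd\,(Cd\rho)^k.$$

In both cases we obtain $(n/d)\,\xi^k$ with $\xi=C\sqrt d\,e^{-J+C\eta\kappa}$. By (2) and (3), $\xi\le d^{-\gamma/2}$. □

The small components interact only through the size constraint. A direct dynamic program over all of them could take quadratic time. We avoid this by a standard proximity argument from integer programming (cf. [20]).

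**Proposition IV.7.** *Let tables $c_j:\{0,\dots,k_j\}\to\mathbb Z$ be given, with $1\le k_j\le k$, and let $b$ be an integer with $0\le b\le\sum k_j$. Then $\sum c_j(x_j)$ can be minimized subject to $\sum x_j=b$ in time $O(\sum k_j)+k^{O(1)}$.*

*Proof.* Compute the lower convex hull of each table. Take the hull segments in order of increasing slope, stopping before their total horizontal length exceeds $b$. Repeated median selection [21] finds this set of segments in linear time. We obtain a vector $x^0$ and a slope $\lambda$ such that $x_j^0$ minimizes $c_j(i)-\lambda i$ for every $j$, and $0\le b-\sum x_j^0<k$.

Let $x$ be an optimum that differs from $x^0$ in the fewest coordinates. No nonempty subfamily of the nonzero differences $x_j-x_j^0$ sums to zero, since resetting it would preserve feasibility without raising the cost.

Order the differences by taking a negative one when the running sum is positive and a positive one otherwise, as long as both kinds remain. All running sums then lie in $[-k,k]$. They are distinct, so there are at most $2k$ differences.

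For each $i$ with $0<|i|\le k$, retain the $2k$ indices $j$ with the smallest $c_j(x_j^0+i)-c_j(x_j^0)$, or all feasible indices if there are fewer. Selection does this in linear total time. If $x$ makes the change $i$ at an index not retained for $i$, then some index retained for $i$ is unchanged. Moving the change there does not raise the cost. So some optimum changes only the at most $4k^2$ retained indices, and dynamic programming finds it in time $k^{O(1)}$. □

We can now state the main result.

**Proposition IV.8 (main result).** *Fix $\alpha\ge1$ and $\theta_0,\gamma\in(0,1)$. There are constants $d_0,C_2$ such that, under (2), the following hold on an event $\mathcal F$ of probability $1-o(1)$:*

1) *Algorithm 2, given the model parameters, returns a global minimum of the energy (1) over $\mathbf\Sigma$;*
2) *its output mislabels at most $ne^{-(1-\gamma)J}$ nodes, up to exchanging the colours if $\alpha=1$.*

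*The running time $T$ satisfies*

$$\mathrm E[T\mid\mathcal F]=O\Big(nd\Big(1+\frac{\ln n}{\kappa^2}\Big)\Big),$$

*and $\mathrm E[T\mid\mathcal F]=O(nd)$ whenever $\kappa^2\ge\min(C_2d,\ln n)$.*

*Proof.* There are at most $2B+1\le d$ admissible values of $\mu$. Take $d_0$ so large that $d^{-\gamma/2}\le1/8$. Summing over all admissible $\mu$ and all unlabeled components $K$ of $\tau_\mu^*$, Proposition IV.6 gives

$$\mathrm E\Big[\mathbf 1_{\mathcal E}\sum_\mu\sum_K4^{|K|}\Big]\le n.\tag{10}$$

The probability that $\mathcal E$ holds and one of these components has more than $\ln n$ nodes is $O(n\,8^{-\ln n})=o(1)$. Let $\mathcal F$ be the event that $\mathcal E$ holds, there is no such component, and Algorithm 1 makes at most $\eta^6n$ errors.

On $\mathcal F$, Propositions IV.4 and IV.5 show that a global minimum extends $\hat\tau_\mu$ for some admissible $\mu$. Step 4 optimizes exactly over all such extensions, which proves 1). Claim 2) follows from Proposition IV.4, since $12z\le ne^{-(1-\gamma)J}$.

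Steps 1 and 2 are covered by Propositions IV.3 and IV.4. With a queue, step 3 costs $O(n+|E|)$. Within the same time we store the subgraph induced by the unlabeled set $X$ of the core, together with the fields and degrees of its nodes.

By (4) and property 4), $|X|\le n/\kappa$ and $X$ spans at most $B|X|$ edges. For one $\mu$, the closure, its components, the combination by Proposition IV.7, and the energy of the edges meeting $X$ together cost $O(B|X|)+(\ln n)^{O(1)}$. Since $B^2=\eta^2\kappa d$, the total over all $\mu$ is $O(nd)$.

Finally, exhaustive search on a component $K$ costs $O(4^{|K|})$. By Proposition IV.5, the unlabeled components of $\hat\tau_\mu$ are disjoint subsets of those of $\tau_\mu^*$. By (10), all searches together take expected time $O(n)$ given $\mathcal F$. □

For equal blocks, $J=(\sqrt a-\sqrt b)^2/2\ge(a-b)^2/(8a)$. So the last condition in (2) holds for some $\gamma$ whenever $a-b\ge c_0\sqrt{a\ln a}$ with a fixed $c_0>2$.

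If $\theta$ is bounded away from zero, then $J\asymp\kappa\asymp d$, and both separation conditions hold for large $d$. This gives the counterpart for the random SBM of Propositions IV.4 and IV.5 of [1].

**Proposition IV.9.** *Fix $\alpha\ge1$ and $\theta\in(0,1)$. There is $d_0$ such that, for $d_0\le d=o(n)$, Algorithm 2 returns a global minimum of (1) on an event of probability $1-o(1)$, in expected time $O(nd)$ given that event. It achieves almost exact recovery if $d\to\infty$, and exact recovery if $\liminf J/\ln n>1$.*

*Proof.* Apply Proposition IV.8. For exact recovery, note that its error bound holds for every global minimum, by Proposition IV.4. Use that bound with $\gamma$ so small that $(1-\gamma)J>\ln n$ for large $n$. □

## V. Conclusion and Future Research

Under (2), the approach has the following strengths:

- it finds an exact minimum of the size-constrained energy on the random SBM, including at large constant degree;
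- it takes linear time when $\kappa^2\ge\min(C_2d,\ln n)$, which includes all fixed ratios of edge probabilities;
- it handles unequal blocks without restarts.

It also has limitations:

- it uses the model parameters and gives no certificate of optimality;
- it is centralized, and our results do not cover the swap algorithm of [1] from a random start;
- the constant $d_0$ is not optimized, and we have not run numerical experiments.

The main open question is whether $1/2$ is the best constant in (2). Heuristically, $\sqrt d\,e^{-J}$ is the mean number of neighbours that one change of label can tip, which suggests that long cascades appear below this threshold. We have not proved a converse. It would also be useful to remove the term $\kappa^{-2}\ln n$ in the remaining range, and to treat more than two clusters.

## References

[1] K. Avrachenkov and M. Mironov, "Cluster-size constrained network partitioning," *ICPR*, 2020.

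[2] E. Abbe, "Community detection and stochastic block models," *Foundations and Trends in Communications and Information Theory*, vol. 14, 2018.

[3] R. Boppana, "Eigenvalues and graph bisection: an average-case analysis," *FOCS*, 1987.

[4] P. Wang, Z. Zhou, and A. M.-C. So, "Non-convex exact community recovery in stochastic block model," arXiv:2006.15843.

[5] A. Condon and R. Karp, "Algorithms for graph partitioning on the planted partition model," *Random Structures & Algorithms*, vol. 18, 2001.

[6] B. Bollobás and A. Scott, "Max cut for random graphs with a planted partition," *Combinatorics, Probability and Computing*, vol. 13, 2004.

[7] M. Jerrum and G. Sorkin, "The Metropolis algorithm for graph bisection," *Discrete Applied Mathematics*, vol. 82, 1998.

[8] T. Carson and R. Impagliazzo, "Hill-climbing finds random planted bisections," *SODA*, 2001.

[9] K. Avrachenkov and D. Goldsztajn, "Semi-supervised community detection using Glauber dynamics for an Ising model," arXiv:2506.09223.

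[10] M. Garey, D. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, 1976.

[11] E. Abbe, A. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[12] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," arXiv:1407.1591.

[13] A. Coja-Oghlan, "A spectral heuristic for bisecting random graphs," *Random Structures & Algorithms*, vol. 29, 2006.

[14] A. Coja-Oghlan, O. Cooley, M. Kang, and K. Skubch, "The minimum bisection in the planted bisection model," arXiv:1505.02985.

[15] N. Alon and N. Kahale, "A spectral technique for coloring random 3-colorable graphs," *SIAM Journal on Computing*, vol. 26, 1997.

[16] C. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, vol. 51, 2017; arXiv:1506.00669.

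[17] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the AMS*, vol. 51, 1945.

[18] E. Abbe and C. Sandon, "Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

[19] C. Fiduccia and R. Mattheyses, "A linear-time heuristic for improving network partitions," *Design Automation Conference*, 1982.

[20] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," *SODA*, 2018.

[21] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan, "Time bounds for selection," *Journal of Computer and System Sciences*, vol. 7, 1973.
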